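\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dz}[1]{\langle #1\rangle}

\title{A Local Limit Theorem for Graph Cut Objectives, with Applications to Exactly Optimal Designs for Network A/B Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under linear network interference, an A/B test attains the variance lower bound only if a graph cut objective takes one prescribed value. A central limit theorem cannot show that this ever happens. We prove that, for the cut of a uniformly random assignment, the central limit theorem implies the local limit theorem on every sequence of networks with $m\to\infty$ edges and maximum degree at most $m^{1-\epsilon}$. The fixed $\epsilon>0$ cannot be replaced by any sequence tending to zero. The result is a case of a local limit theorem for quadratic polynomials with bounded integer quadratic coefficients. Under spectral, degree and rank conditions on the network, we deduce the asymptotic probability that a degree-paired random design is exactly optimal. For large regular networks of degree $o(n)$, and for large networks of maximum degree $o(m^{1/6})$, the bound is attainable if and only if $4$ divides $m$ and the $n$ users can be halved with equal degree sums.
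\end{abstract}

\section{Introduction}

Online platforms compare two versions of a product by assigning each test user to one of them. When the users are linked in a social network, the precision of the comparison depends on how the assignment cuts the network \citep{gui,parker,basse,pokhilko}. \citet{zhang} expressed the design criteria through graph cut objectives and proved central limit theorems for them. These were used to calibrate rerandomization \citep{morgan}, which redraws the assignment until the objectives are small. For later work on rerandomization under interference, see \citet{yuan} and \citet{zwl}.

\citet{zhang} also noted that a network need not admit a design attaining the ideal variance. Whether it does, and how often a random design attains it, are questions about single values of a cut objective. This paper determines the probabilities of single values. We first recall the design problem, and then compare our results with the known limit theory.

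\subsection{Graph Cuts and Exactly Optimal Designs}

Let $W=\{w_{ij}\}$ be the adjacency matrix of a simple graph with $n$ users, $m$ edges, degree vector $d=W\one$ and maximum degree $\Delta$. A design is a vector $x\in\{-1,1\}^n$. The number of edges joining its two arms is
\[
\mathrm{cut}(x)=m/2-x^\top Wx/4 .
\]
In the interference model (Scenario II of \citealp{zhang}), the responses are regressed on $x$, $\one$, $d$ and $Wx$, with independent errors of variance $\sigma_0^2$. The least squares estimator of the coefficient of $x$ has variance at least $\sigma_0^2/n$. Equality holds precisely when
\begin{equation}\label{eq:ideal}
\one^\top x=0,\qquad d^\top x=0,\qquad x^\top Wx=0 .
\end{equation}
We call such a design \emph{ideal}. If $T(x)$ counts the edges with both ends in arm $1$, then
\begin{equation}\label{eq:T}
x^\top Wx=8T(x)-2m-2d^\top x .
\end{equation}
An ideal design can therefore exist only if $4$ divides $m$ and the two linear equations in \eqref{eq:ideal} have a solution.

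\subsection{Limit Theorems for Graph Cut Objectives}

Asymptotic normality of quadratic forms is classical \citep{dejong,gt}. For uniform $x$, \citet{bdm} showed that $\mathrm{cut}(x)$ is asymptotically normal if and only if the spectral norm satisfies $\|W\|=o(\sqrt m)$. The normal approximation of \citet{gt} has error of order $\|W\|/\sqrt m$, so it does not resolve windows narrower than $\|W\|$.

Local limit theorems for nonlinear statistics have relied on special structure. One method conditions on part of a lattice or bounded-degree system to leave a long independent sum \citep{dt,jpss}. Another uses the symmetry of subgraph counts in random graphs \citep{gk,berkowitz,sahsawhney}. The closest work is that of \citet{ksss}, who found the point probabilities of the induced edge count of a Ramsey graph up to constant factors. They also observed that the local limit theorem can fail for that count, whose linear part dominates. For general quadratic forms, Littlewood--Offord theory gives upper bounds on point probabilities \citep{ctv,ks}.

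Our main result needs no sparsity, symmetry or randomness of the network. If $\Delta\le m^{1-\epsilon}$, the condition $\|W\|=o(\sqrt m)$ already gives the local limit theorem for the cut (Theorem \ref{thm:llt} and Corollary \ref{cor:cut}). The spectral condition is necessary, and the degree condition is sharp (Proposition \ref{prop:sharp}). The proof follows the plan of the circle method \citep{birch}. Its new part is a Weyl-type bound on the characteristic function at all frequencies (Proposition \ref{prop:weyl}). That bound builds on decoupling \citep{gotze,ctv}, a H\"older argument of \citet{halasz}, and restricted invertibility \citep{bt,ss}.

\section{A Random Design Algorithm}

For the design results we take $n$ even and use the paired design of \citet[Algorithm 1]{zhang}, with the strictest possible stopping rule.

\begin{alg}\label{alg:pair}
Repeat the following steps until $x$ satisfies \eqref{eq:ideal}.
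\begin{itemize}
\item[\bf Step 1:] Sort the users by degree, breaking ties uniformly at random. Pair the first with the second, the third with the fourth, and so on.
\item[\bf Step 2:] For each pair $a=(u,u')$, draw an independent uniform sign $z_a$ and set $x_u=z_a$, $x_{u'}=-z_a$.
\end{itemize}
\end{alg}

Every draw has $\one^\top x=0$ and $x^\top Wx=z^\top W_0z$, where for pairs $a=(u,u')$ and $b=(v,v')$,
\begin{equation}\label{eq:W0}
w_{0,ab}=w_{uv}-w_{u'v}-w_{uv'}+w_{u'v'}\in\{0,\pm1,\pm2\}.
\end{equation}
A pair is \emph{tied} if its two users have the same degree, and \emph{mixed} otherwise. The objective $d^\top x$ depends only on the signs of the mixed pairs, with coefficients fixed by the degree sequence. Its distribution can be computed by dynamic programming. The difficulty lies in the quadratic objective, and \eqref{eq:W0} shows that we must allow signed coefficients.

\section{Local Limit Results on the Graph Cut Objectives}

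Let $y$ be uniform on $\{0,1\}^n$, and consider a polynomial with integer coefficients
\begin{equation}\label{eq:f}
f(y)=\sum_{i<j}a_{ij}y_iy_j+\sum_ib_iy_i+b_0 .
\end{equation}
Let $A=\{a_{ij}\}\neq0$ be the associated symmetric matrix with zero diagonal, and put
\[
\sigma^2=\sum_{i<j}a_{ij}^2,\qquad D_i=\sum_ja_{ij}^2,\qquad \mu=\E f,\qquad s^2=\mathrm{Var}(f).
\]
In terms of $x=2y-\one$, we can write $f=\mu+\sum_i\ell_ix_i+\frac14\sum_{i<j}a_{ij}x_ix_j$, so that $s^2=\sum_i\ell_i^2+\sigma^2/16$. Indices $i$ and $j$ are \emph{twins modulo $q$} if $a_{ik}\equiv a_{jk}\pmod q$ for all $k\ne i,j$. Since $A$ is symmetric, this is an equivalence relation. We write $\phi$ for the standard normal density. All proofs are in the Appendix.

\begin{theorem}\label{thm:llt}
Fix $\epsilon\in(0,1]$ and a finite set $\mathcal B$ of integers containing $0$. Let $h$ be the least common multiple of the positive differences between elements of $\mathcal B$. Consider a sequence of polynomials \eqref{eq:f} with all $a_{ij}\in\mathcal B$ such that
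\begin{itemize}
\item[(A1)] $\|A\|/\sigma\to0$;
\item[(A2)] $\max_iD_i\le\sigma^{2-\epsilon}$;
\item[(A3)] $\sum_i\ell_i^2=O(\sigma^2)$ and $\max_i|\ell_i|=o(\sigma)$.
\end{itemize}
Then
\[
\sup_{k\in\mathbb Z}\left|s\,\P(f=k)-h\,\P(f\equiv k \bmod h)\,\phi\!\left(\frac{k-\mu}{s}\right)\right|\to0 .
\]
If the number of twin classes modulo $p$ tends to infinity for every prime $p$ dividing $h$, then $h\,\P(f\equiv k\bmod h)\to1$ uniformly in $k$.
\end{theorem}

Thus the only arithmetic correction comes from one fixed modulus. For a quadratic form in the signs, (A3) holds with $\ell=0$. Condition (A1) is the eigenvalue condition in Proposition 3 of \citet{zhang}, with eigenvalues taken in absolute value. For cuts we obtain an equivalence.

\begin{corollary}\label{cor:cut}
Consider networks with $m\to\infty$ and $\Delta\le m^{1-\epsilon}$ for a fixed $\epsilon>0$, and let $x$ be uniform on $\{-1,1\}^n$. Put $\chi(k)=1$ if some degree is odd, and $\chi(k)=1+(-1)^k$ otherwise. The following are equivalent:
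\begin{itemize}
\item[(i)] $\|W\|=o(\sqrt m)$;
\item[(ii)] $(2\,\mathrm{cut}(x)-m)/\sqrt m\to N(0,1)$ in distribution;
\item[(iii)] uniformly in $k\in\mathbb Z$,
\[
\P(\mathrm{cut}(x)=k)=\frac{2}{\sqrt m}\left\{\chi(k)\,\phi\!\left(\frac{2k-m}{\sqrt m}\right)+o(1)\right\}.
\]
\end{itemize}
\end{corollary}

\begin{proposition}\label{prop:sharp}
For every positive sequence $\epsilon_m\to0$ there are networks with $m\to\infty$, $\Delta\le m^{1-\epsilon_m}$ and $\|W\|=o(\sqrt m)$ for which $\P(\mathrm{cut}(x)=m/2)=m^{-o(1)}$. In particular, (iii) fails for them.
\end{proposition}

We next state the estimate behind Theorem \ref{thm:llt}. Write $e(t)=\exp(2\pi\mathrm it)$, and let $\dz t$ be the distance from $t$ to the nearest integer. Define
\[
\psi(\theta)=\E\,e(\theta f),\qquad H(\theta)=\min_{q=1,2,\ldots}\big(q+\sigma\dz{q\theta}\big).
\]
The quantity $H(\theta)$ is small only near a fraction with a small denominator.

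\begin{proposition}\label{prop:weyl}
For all $B,K\ge1$ and $\epsilon\in(0,1]$ there are constants $R$ and $C$ with the following property. If $|a_{ij}|\le B$, $\|A\|\le\sigma/R$ and $\max_iD_i\le\sigma^{2-\epsilon}$, then, whatever the integers $b_i$,
\[
|\psi(\theta)|\le C\,H(\theta)^{-K}\quad\text{for all }\theta,\qquad\text{and}\qquad \max_k\P(f=k)\le C/\sigma .
\]
\end{proposition}

We now return to Algorithm \ref{alg:pair}, and give conditions on the network itself rather than on the random matrix $W_0$. A \emph{degree class} is the set of all users of a given degree. Let $\Pi$ be the orthogonal projection that subtracts from a vector its mean within each degree class, and put
\[
\bar W=\Pi W\Pi,\qquad \tau^2=2\|\bar W\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Let $D^*$ be the sum of the distinct values of the degrees. Let $r(W)$ be the largest rank of a submatrix $W_{XY}$, where $X$ and $Y$ are disjoint and each lies within a degree class.

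\begin{theorem}\label{thm:design}
Fix $\epsilon\in(0,1]$ and $K>0$. Consider networks with $n$ even, $m\to\infty$ and
\begin{equation}\label{eq:cond}
\|\bar W\|=o(\sqrt m),\qquad \tau^2\ge\epsilon m,\qquad D^*\le m^{1-\epsilon},\qquad r(W)\to\infty .
\end{equation}
Let $x$ be one draw of Steps 1 and 2. Uniformly over integers $l$ with $\P(d^\top x=l)\ge m^{-K}$ and integers $k\equiv-2m-2l\pmod 8$,
\[
\P\big(x^\top Wx=k\mid d^\top x=l\big)=\frac8\tau\left\{\phi\!\left(\frac{k-\tr(\bar W)}{\tau}\right)+o(1)\right\}.
\]
In particular, suppose also that $4$ divides $m$, $\tr(\bar W)=O(\sqrt m)$ and $\pi_0=\P(d^\top x=0)\ge m^{-K}$. Then ideal designs exist for large $m$, and the expected number of draws in Algorithm \ref{alg:pair} is
\[
\frac{(1+o(1))\,\tau}{8\pi_0\,\phi(\tr(\bar W)/\tau)}=O\!\left(\frac{\sqrt m}{\pi_0}\right).
\]
\end{theorem}

By \eqref{eq:T}, all other values of $k$ have probability zero. The factor $1/\pi_0$ disappears if dynamic programming is used to draw the mixed signs conditionally on $d^\top x=0$.

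\section{Examples}

\subsection{Example I: Regular Networks}

On a regular network, Steps 1 and 2 give a uniformly random balanced design, and $d^\top x=0$ automatically.

\begin{corollary}\label{cor:reg}
Consider $\Delta$-regular networks with $n\to\infty$ even, $\Delta\ge1$, and $p=\Delta/n$ bounded away from $1$. Suppose that $\|W-p\one\one^\top\|=o(\sqrt m)$, which always holds if $\Delta=o(n)$. For large $n$, an ideal design exists if and only if $4$ divides $m$. In that case the number of ideal designs is
\[
(1+o(1))\binom{n}{n/2}\frac{4}{\sqrt{2\pi m(1-p)}}\exp\left\{-\frac{p}{4(1-p)}\right\}.
\]
\end{corollary}

As a check, the cycle has exactly $\binom{n/2}{n/4}^2$ ideal designs when $4$ divides $n$. This agrees with the corollary by Stirling's formula.

\subsection{Example II: Irregular Networks}

Conditions \eqref{eq:cond} hold for sparse networks, and also for the synthetic networks of \citet{zhang}.

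\begin{proposition}\label{prop:ex}
Conditions \eqref{eq:cond} hold for some $\epsilon>0$ in each of the following cases:
\begin{itemize}
\item[(a)] for every sequence of networks with $\Delta=o(m^{1/4})$, where also $\tau\sim2\sqrt m$ and $\tr(\bar W)=o(\sqrt m)$;
\item[(b)] with probability tending to one, for networks with independent edges of fixed probability $p\in(0,1)$.
\end{itemize}
\end{proposition}

The pairing in Step 1 may be unable to achieve $d^\top x=0$ even when another balanced design does. If the degrees are small, this can be repaired, and the necessary conditions of Section 1.1 become sufficient.

\begin{corollary}\label{cor:sparse}
Consider networks with $m\to\infty$ and $\Delta=o(m^{1/6})$. For large $m$, an ideal design exists if and only if $4$ divides $m$ and some $x\in\{-1,1\}^n$ satisfies $\one^\top x=d^\top x=0$.
\end{corollary}

\section{Conclusion}

When no user meets more than $m^{1-\epsilon}$ edges, an asymptotically normal cut is also locally normal, apart from parity. Under the conditions of Theorem \ref{thm:design}, the local result lets rerandomization reach the variance lower bound exactly, with a known expected number of draws. Our limit theorems give no rate of convergence and require bounded integer weights. The existence of ideal designs is characterized only for the networks in Corollaries \ref{cor:reg} and \ref{cor:sparse}.

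\appendix
\section*{Appendix: Proofs}

We write $|\cdot|$ for the Euclidean norm of a vector. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters.

\subsection*{Proof of Proposition \ref{prop:weyl}}

We begin with the standard decoupling inequality. Call a random vector $\eta$ \emph{$p$-lazy} if its entries are independent, take each of the values $\pm1$ with probability $p/4$, and are zero otherwise. If $g$ is a standard normal vector, computing $\E\exp(\mathrm i\omega g^\top M\eta)$ in both orders gives, for any matrix $M$ and real $\omega$,
\begin{equation}\label{eq:gauss}
\E\exp\big(-\omega^2|M\eta|^2/2\big)=\E\prod_j\Big\{1-p\sin^2\big(\omega(M^\top g)_j/2\big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:dec}
Let $X,Y$ be disjoint index sets, $M=A_{XY}$, and let $\eta$ be $1$-lazy. Then
\begin{equation}\label{eq:dec}
\big|\E[e(\theta f)\mid y_k,\ k\notin X\cup Y]\big|^2\le\E\exp\Big(-\sum_{i\in X}\dz{\theta(M\eta)_i}^2\Big).
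\end{equation}
The right side also bounds $|\psi(\theta)|^2$, and does so for $p$-lazy $\eta$ with any $p\in[0,1]$.
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality in $y_X$, and expand the square using an independent copy $y'_Y$ of $y_Y$. The vector $\eta=y_Y-y'_Y$ is $1$-lazy. The difference of the two values of $f$ is $y_X^\top M\eta$ plus a term free of $y_X$. Averaging over $y_X$ first gives the bound $\E\prod_{i\in X}|\cos(\pi\theta(M\eta)_i)|$, and $|\cos\pi t|\le\exp(-\dz t^2)$. For the last assertion, apply the bound to a random subset of $Y$ containing each index independently with probability $p$, and average.
\end{proof}

We also use restricted invertibility in the following form \citep{ss}. A matrix $M$ with $N$ columns has $\lfloor\|M\|_F^2/(4\|M\|^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|M\|_F^2/(4N)$.

We may assume $K\ge3$. Put
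\[
\delta=\epsilon/100,\qquad r=\lceil 8K/\delta\rceil,\qquad \kappa=\sigma^{-10\delta}.
\]
Since $\|A\|\ge1$, we have $\sigma\ge R$, so $\sigma$ may be taken as large as we need.

\paragraph{Step 1: a submatrix with comparable degrees.}
Group the indices with $D_i>0$ according to the interval $[\sigma^{k\delta},\sigma^{(k+1)\delta})$ that contains $D_i$. There are at most $2/\delta+1$ groups. Some bipartition of the indices has at least half of $\sigma^2$ between its sides. Keeping one group on each side, we obtain disjoint $X,Y$ such that $M=A_{XY}$ satisfies $\|M\|_F^2\ge c_0\sigma^2$, where $c_0$ depends only on $\delta$. We take $R$ with $c_0R^2\ge8r$, so that
\begin{equation}\label{eq:stable}
\|M\|_F^2\ge8r\|M\|^2 .
\end{equation}
Let $D_X$ and $D_Y$ be the largest $D_i$ on $X$ and on $Y$, naming the sides so that $D_X\le D_Y$. Since $\sum_iD_i=2\sigma^2$, we have $|X|\le2\sigma^{2+\delta}/D_X$ and $|Y|\le2\sigma^{2+\delta}/D_Y$. Combining these with $B^2|X||Y|\ge c_0\sigma^2$ gives
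\begin{equation}\label{eq:DD}
D_XD_Y\le\sigma^{2+3\delta}.
\end{equation}
Fix $\theta$. Let $q$ be the least positive integer with $\dz{q\theta}\le\kappa$, and put $\rho=\dz{q\theta}$. Dirichlet's theorem gives $q\le1/\kappa$.

\paragraph{Step 2: decay in $\rho$.} We claim that
\begin{equation}\label{eq:rho}
|\psi(\theta)|^2\le C\big(1+\min\{\rho\sigma,\sigma^{7\delta}\}/q\big)^{-r}.
\end{equation}
This is trivial if $\rho=0$. Otherwise put
\[
p=\min\Big\{1,\frac{\sigma^{-\delta}}{\rho^2D_X}\Big\},\qquad u=\min\Big\{1,\frac{\sigma^{-\delta}}{\rho^2D_Y}\Big\},\qquad \omega=\frac{\rho\sqrt u}{q},
\]
and let $\eta$ be $p$-lazy. Each $\rho(M\eta)_i$ is a sum of independent centered terms bounded by $B\kappa$, with total variance at most $\sigma^{-\delta}$. By Bernstein's inequality, all these sums lie in $[-1/2,1/2]$ except with probability at most $\xi=C\sigma^3\exp(-c\sigma^\delta)$. Every integer $z$ satisfies $\dz{\theta z}\ge\dz{\rho z}/q$, and the right side equals $\rho|z|/q$ when $\rho|z|\le1/2$. Lemma \ref{lem:dec} therefore gives
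\[
|\psi(\theta)|^2\le\E\exp\big(-\omega^2|M\eta|^2/2\big)+\xi .
\]
Now use \eqref{eq:gauss}. Each $\omega(M^\top g)_j$ is normal with variance at most $\sigma^{-\delta}$. So all of them lie in $[-\pi,\pi]$ except with probability at most $\xi$, and on this interval $\sin^2(t/2)\ge t^2/10$. Writing $s_k$ for the singular values of $M$, we get
\[
|\psi(\theta)|^2-2\xi\le\E\exp\Big(-\frac{p\omega^2|M^\top g|^2}{10}\Big)=\prod_k\Big(1+\frac{p\omega^2s_k^2}{5}\Big)^{-1/2}\le\Big(1+\frac{p\omega^2\|M\|_F^2}{5r}\Big)^{-r/2}.
\]
The last step uses $s_k^2\le\|M\|_F^2/r$ and $\log(1+at)\ge t\log(1+a)$ for $a\ge0$, $t\in[0,1]$. By \eqref{eq:DD}, $\rho\le\kappa$ and $D_Y\le\sigma^{2-100\delta}$,
\[
pu\rho^2\sigma^2\ge\min\Big\{\rho^2\sigma^2,\ \frac{\sigma^{2-\delta}}{D_Y},\ \frac{\sigma^{2-2\delta}}{\rho^2D_XD_Y}\Big\}\ge\min\{\rho^2\sigma^2,\sigma^{15\delta}\}.
\]
Since $\xi$ decays faster than any power of $\sigma$, \eqref{eq:rho} follows.

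\paragraph{Step 3: decay in $q$.} We claim that
\begin{equation}\label{eq:q}
|\psi(\theta)|^2\le Cq^{-r/2}.
\end{equation}
We may assume $q>2rB$. By the minimality of $q$,
\begin{equation}\label{eq:min}
\dz{\theta z}>\kappa\ge\kappa^2|z|\qquad\text{for all integers $z$ with }0<|z|<q .
\end{equation}

Suppose first that $D_Y\le\sigma^{42\delta}$. The matrix $M$ has at least $c_0\sigma^2/B^2$ nonzero entries. Choose one, in position $(i,j)$. Delete all rows that are nonzero in column $j$ and all columns that are nonzero in row $i$, and repeat. Each round removes at most $2D_XD_Y\le2\sigma^{0.84}$ nonzero entries. The chosen entries thus form a diagonal submatrix of order at least $\sigma$. Applying Lemma \ref{lem:dec} to it and using \eqref{eq:min},
\[
|\psi(\theta)|^2\le\big\{(1+\exp(-\kappa^2))/2\big\}^{\sigma}\le\exp(-c\sigma^{0.8}).
\]
This implies \eqref{eq:q}, because $q\le\sigma$.

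Suppose next that $D_Y>\sigma^{42\delta}$, and put $L=\lfloor(q-1)/(rB)\rfloor\ge cq$. Deleting at most $q$ columns lowers $\|M\|_F^2$ by at most $qD_Y\le\sigma^{2-90\delta}$, which is less than half of it. By \eqref{eq:stable}, we can apply restricted invertibility $L$ times in succession. This gives disjoint sets $Y_1,\ldots,Y_L$ of $r$ columns each, whose Gram matrices have all eigenvalues at least
\[
\frac{c_0\sigma^2}{8|Y|}\ge\frac{c_0D_Y}{16\sigma^{\delta}}\ge\sigma^{40\delta}=\kappa^{-4}.
\]
Let $M'$ consist of these $Lr$ columns and let $\eta$ be $1$-lazy. Every entry of $M'\eta$ has absolute value at most $LrB<q$. Put $G=\kappa^2M'^\top g$. By Lemma \ref{lem:dec}, \eqref{eq:min}, \eqref{eq:gauss} and H\"older's inequality,
\[
|\psi(\theta)|^2\le\E\exp\big(-\kappa^4|M'\eta|^2/2\big)=\E\prod_{k=1}^L\prod_{j\in Y_k}\cos^2(G_j/2)\le\max_k\E\prod_{j\in Y_k}\cos^{2L}(G_j/2).
\]
The covariance matrix of $(G_j)_{j\in Y_k}$ dominates the identity. This vector is therefore distributed as a standard normal vector plus an independent one. A standard normal variable $Z$ has a bounded density modulo $2\pi$, so $\sup_t\E\cos^{2L}((Z+t)/2)\le CL^{-1/2}$. The last expression in the display is thus at most $CL^{-r/2}$, which proves \eqref{eq:q}.

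\paragraph{Step 4: conclusion.}
If $q\ge\sigma^\delta$ or $\rho\sigma\ge\sigma^{7\delta}$, then \eqref{eq:rho} and \eqref{eq:q} give $|\psi(\theta)|\le C\sigma^{-\delta r/4}\le C\sigma^{-K}$. This suffices, since $H(\theta)\le1+\sigma/2$. Otherwise they give
\[
|\psi(\theta)|^2\le C\max\{q,1+\rho\sigma/q\}^{-r/2}\le C(q+\rho\sigma)^{-r/4}\le CH(\theta)^{-2K}.
\]
This proves the first bound. For $t\ge1$, the set $\{\theta\in[0,1]:H(\theta)\le t\}$ is covered by the sets $\{\dz{q'\theta}\le t/\sigma\}$ with $q'\le t$. Its measure is therefore at most $2t^2/\sigma$. Summing over dyadic ranges of $H$ and using $K\ge3$,
\begin{equation}\label{eq:minor}
\int_{\{\theta\in[0,1]:\,H(\theta)\ge t\}}|\psi(\theta)|\,d\theta\le\frac{C}{\sigma t}.
\end{equation}
Since $H\ge1$, the case $t=1$ and Fourier inversion give the second bound. \qed

\subsection*{Proof of Theorem \ref{thm:llt}}

By \eqref{eq:minor}, it remains to study $\psi$ near fractions with bounded denominator. The next lemma shows that, at such a fraction, averaging over boundedly many variables nearly removes the dependence on all the others.

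\begin{lemma}\label{lem:res}
For every integer $q\ge1$ and $\gamma>0$ there are $N$ and $L$ with the following property. For every polynomial \eqref{eq:f} and every reduced fraction $\omega$ with denominator $q$, there are a set $S$ of at most $L$ indices and a number $\zeta$ such that
\[
\big|\E[e(\omega f)\mid y_k,\ k\notin S]-\zeta\big|\le\gamma\quad\text{always}.
\]
If $A$ has at least $N$ twin classes modulo $q$, one can take $\zeta=0$.
\end{lemma}

\begin{proof}
Choose an integer $t$ and then an integer $r$ so that
\begin{equation}\label{eq:tr}
\exp(-t/q^2)+2^{-r}(1+qr\log_2q)^t\le\gamma^2 .
\end{equation}
Put $N_1=q^r+1$ and $N=N_1^3$.

\emph{Many classes.} Take $N$ indices from different twin classes. For each two of them, fix a third index witnessing that they are not twins. A random $N_1$-subset of the $N$ indices contains on average at most $\binom N2(N_1/N)^3<1$ of these triples, so some subset contains none. Hence
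\begin{equation}\label{eq:distinct}
\text{there is a set $Y_0$ of $N_1$ columns that are distinct modulo $q$ on the rows outside $Y_0$.}
\end{equation}
Regard these restricted columns as vectors modulo $q$. As $N_1>q^r$, we can choose $v_1,\ldots,v_r$ among them, each outside the group generated by its predecessors. Let $Y$ be their index set, and let $\Gamma$ be the group they generate, so that $|\Gamma|\le q^r$. There is a set $X$ of at most $r\log_2q$ rows outside $Y_0$ such that restriction to $X$ is injective on $\Gamma$. Indeed, while the kernel is nontrivial, a suitable new row at least halves it.

Let $M=A_{XY}$ and let $\eta$ be $1$-lazy. Then $M\eta$ takes any given value modulo $q$ with probability at most $2^{-r}$. To see this, note that the value determines $\sum_j\eta_jv_j$. Its coset modulo $v_1,\ldots,v_{r-1}$ determines whether $\eta_r=0$, and each alternative has probability $1/2$. Now condition on $\eta_r$ and use induction.

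At most $(1+q|X|)^t$ vectors modulo $q$ have fewer than $t$ nonzero entries. Each nonzero entry $z$ has $\dz{\omega z}\ge1/q$. By \eqref{eq:dec} and \eqref{eq:tr}, the lemma holds with $S=X\cup Y$ and $\zeta=0$.

\emph{Few classes.} If there are fewer than $N$ twin classes, refine them by the residue of $b_i$, obtaining at most $Nq$ classes. Modulo $q$, the entries $a_{ij}$ with $i\ne j$ depend only on the classes of $i$ and $j$. Thus $f$ modulo $q$ is a function of the class totals of $y$ modulo $2q$. Let $S$ contain every class of size at most $L'$, together with $L'$ indices from each larger class. A binomial variable with $L'$ fair trials becomes uniform modulo $2q$ as $L'\to\infty$. For $L'$ large in terms of $N,q,\gamma$, the conditional law of the totals modulo $2q$ is therefore within $\gamma/2$ in total variation of one fixed law. Let $\zeta$ be the mean of $e(\omega f)$ under that law.
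\end{proof}

We now prove the theorem. Condition (A1) forces $\sigma\to\infty$, and (A3) gives $\sigma/4\le s\le C_1\sigma$. Put $Z=(f-\mu)/s$. The influence of variable $i$ on $Z$ is $(\ell_i^2+D_i/16)/s^2$, which tends to zero uniformly in $i$.

First, $Z\to N(0,1)$. The invariance principle \citep{moo} states that, for a multilinear polynomial of bounded degree, unit variance and vanishing influences, replacing the signs by independent standard normal variables changes the distribution function by $o(1)$ uniformly. After a rotation, the Gaussian version of $Z$ is $\sum_k\{\alpha_k(g_k^2-1)+\alpha'_kg_k\}$. Here $\sum_k(2\alpha_k^2+\alpha_k'^2)=1$, and $\max_k|\alpha_k|\to0$ by (A1). Its characteristic function
\[
\prod_k(1-2\mathrm it\alpha_k)^{-1/2}\exp\Big\{-\mathrm it\alpha_k-\frac{t^2\alpha_k'^2}{2(1-2\mathrm it\alpha_k)}\Big\}
\]
tends to $\exp(-t^2/2)$.

Second, fix a reduced fraction $\omega$ with denominator $q$, and a real $u$. Take $S$ and $\zeta$ from Lemma \ref{lem:res}. The variable $Z'=\E[Z\mid y_k,\ k\notin S]$ satisfies $\E(Z-Z')^2\to0$, because this mean square is at most the sum of $L$ influences. Replacing $Z$ by $Z'$, conditioning, and replacing it back,
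\[
\big|\E[e(\omega f)e(uZ)]-\zeta\,\E e(uZ)\big|\le\gamma+o(1).
\]
Also $|\psi(\omega)-\zeta|\le\gamma$. Since $\gamma$ is arbitrary,
\begin{equation}\label{eq:major}
e(-u\mu/s)\,\psi(\omega+u/s)=\psi(\omega)\exp(-2\pi^2u^2)+o(1).
\end{equation}

Third, Lemma \ref{lem:res} shows that $\psi(\omega)\to0$ whenever the number of twin classes modulo $q$ tends to infinity. This happens if $q$ does not divide $h$. In that case distinct elements of $\mathcal B$ are distinct modulo $q$. So $N$ twin classes split $A$ into $N^2$ blocks, each constant apart from a zero diagonal. Each block has squared Frobenius norm at most $2\|A\|^2$. Hence $\sigma^2\le N^2\|A\|^2$, and $N\to\infty$ by (A1).

Finally, fix $t\ge h$. For large $\sigma$, the arcs of half-width $C_1t/s$ around the fractions in $\mathbb R/\mathbb Z$ with denominator at most $t$ are disjoint. They cover $\{H<t\}$. In the formula $\P(f=k)=\int_0^1\psi(\theta)e(-k\theta)\,d\theta$, use \eqref{eq:minor} off these arcs, and \eqref{eq:major} with bounded convergence on them. Uniformly in $k$,
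\[
s\,\P(f=k)=\sum_{j=0}^{h-1}\psi(j/h)e(-jk/h)\int_{-C_1t}^{C_1t}\exp(-2\pi^2u^2)\,e\Big(-u\frac{k-\mu}{s}\Big)du+O(1/t)+o(1).
\]
The sum over $j$ equals $h\,\P(f\equiv k\bmod h)$. As $t\to\infty$, the integral tends to $\phi((k-\mu)/s)$ uniformly. This proves the main assertion.

For the last assertion, twins modulo $q$ are twins modulo each prime factor of $q$. The hypothesis therefore gives $\psi(j/h)\to0$ for $0<j<h$. \qed

\subsection*{Proofs of Corollary \ref{cor:cut} and Proposition \ref{prop:sharp}}

We have $\mathrm{cut}(x)=\sum_id_iy_i-2\sum_{i<j}w_{ij}y_iy_j$. Here $\mathcal B=\{0,-2\}$, $h=2$, $\sigma=2\sqrt m$, $D_i=4d_i$ and $\ell=0$. Also $2\,\P(\mathrm{cut}(x)\equiv k\bmod2)=\chi(k)$. So Theorem \ref{thm:llt} shows that (i) implies (iii). Summing over $k$ shows that (iii) implies (ii). That (ii) implies (i) is the result of \citet{bdm} quoted in Section 1.2. \qed

For Proposition \ref{prop:sharp}, let $m$ run through the powers of two. Let $a$ be the least power of two with $a\ge\max\{2,m^{\epsilon_m}\}$, so that $a=m^{o(1)}$. Let $J$ be a power of two that tends to infinity so slowly that $(a+1)^J=m^{o(1)}$. Take $J$ disjoint complete bipartite graphs with sides $a$ and $m/(aJ)$. For large $m$, we have $\Delta=m/(aJ)\le m^{1-\epsilon_m}$ and $\|W\|=\sqrt{m/J}$. With probability at least $(a+1)^{-J}$, the signs sum to zero on every small side. In that event $x^\top Wx=0$. \qed

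\subsection*{Proof of Theorem \ref{thm:design}}

Let the degree classes be $V_\nu$, with size $n_\nu$, degree $d_\nu$ and $m_\nu$ internal edges. Let $\Pi_\nu$ be the block of $\Pi$ belonging to $V_\nu$. We consider a slightly more general pairing. Independently in each class, set aside $f_\nu$ uniformly chosen users, where $n_\nu-f_\nu=2t_\nu$ is even, and pair the rest uniformly. The tied pairs of Algorithm \ref{alg:pair} arise in this way with $f_\nu\le2$.

Let $A$ be the matrix \eqref{eq:W0} on these pairs with its diagonal set to zero, and define $\sigma$ from $A$ as before. The vectors $\mathbf e_u-\mathbf e_{u'}$ of disjoint pairs are orthogonal with squared length $2$. For tied pairs they lie in the range of $\Pi$. Consequently
\begin{equation}\label{eq:det}
\|A\|\le2\|\bar W\|+2,\qquad \sum_bw_{0,ab}^2\le2(d_u+d_{u'})\quad\text{for every pair }a=(u,u').
\end{equation}

\begin{lemma}\label{lem:pair}
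Suppose that $\sum_\nu(f_\nu+1)d_\nu=O(m^{1-\epsilon})$.
\begin{itemize}
\item[(a)] With probability $1-o(1/m)$, we have $\sigma^2=\tau^2/4+O(m^{1-\epsilon/4})$.
\item[(b)] Suppose also that $\mathrm{rank}(W_{XY})\to\infty$ for disjoint sets $X,Y$, each within a class having $f_\nu=o(n_\nu)$. For each fixed prime $p$, the number of twin classes of $A$ modulo $p$ tends to infinity in probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Classes of size one contribute to neither $A$ nor $\bar W$, and we ignore them. A uniform pair in $V_\nu$ satisfies $\E(\mathbf e_u-\mathbf e_{u'})(\mathbf e_u-\mathbf e_{u'})^\top=2\Pi_\nu/(n_\nu-1)$. So independent uniform pairs $a$ in $V_\nu$ and $b$ in $V_{\nu'}$ have
\[
\E w_{0,ab}^2=\frac{4\|\Pi_\nu W\Pi_{\nu'}\|_F^2}{(n_\nu-1)(n_{\nu'}-1)} .
\]
For $\nu=\nu'$ this is $O(d_\nu/n_\nu)$, since $\|\Pi_\nu W\|_F^2\le n_\nu d_\nu$. Two such pairs meet with probability $O(1/n_\nu)$. Given that they meet, $w_{0,ab}\neq0$ requires an edge among at most three uniform users, which has probability $O(d_\nu/n_\nu)$. For $n_\nu\ge4$, conditioning on disjointness thus changes the mean by $O(d_\nu/n_\nu^2)$. Summing over ordered pairs $a\ne b$, with $\alpha_\nu=2t_\nu/(n_\nu-1)$,
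\[
2\,\E\sigma^2=\sum_{\nu,\nu'}\alpha_\nu\alpha_{\nu'}\|\Pi_\nu W\Pi_{\nu'}\|_F^2+O(D^*)=\|\bar W\|_F^2+O(m^{1-\epsilon}).
\]
The second equality uses $0\le\alpha_\nu\le2$ and $|\alpha_\nu-1|\le2(f_\nu+1)/n_\nu$.

Generate the pairing from a uniform ordering of each class. By \eqref{eq:det}, exchanging two users of $V_\nu$ changes $\sigma^2$ by at most $8d_\nu$. Also $\sum_\nu n_\nu d_\nu^2\le2m\Delta=O(m^{2-\epsilon})$. Revealing the orderings one position at a time, Azuma's inequality gives
\[
\P\big(|\sigma^2-\E\sigma^2|>m^{1-\epsilon/4}\big)\le2\exp(-cm^{\epsilon/2}).
\]

(b) We use the following fact over the field $\mathbb F_p$. Let $v_1,\ldots,v_N$ be linearly independent, let $v_1',\ldots,v_N'$ be independent and identically distributed random vectors, and let $2N'<N$. Then the differences $v_i-v'_i$ have rank at least $N'$ with probability at least $1-N'/(N-2N')$. Indeed, after $j<N'$ differences have been revealed, the remaining $v_i$ occupy at least $N-2j$ cosets of their span. Reveal next an index whose coset is least likely under the law of $v_i'$. The rank fails to increase with probability at most $1/(N-2j)$.

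A zero-one matrix of rank $N$ over $\mathbb F_p$ has at most $p^N$ distinct rows. So the rank of $W_{XY}$ over $\mathbb F_p$ tends to infinity, as do the sizes of the two classes. Fix $N_2$, then $N_1$ much larger, then $N_0$ much larger again. Shrink $X$ and $Y$ so that $W_{XY}$ is nonsingular over $\mathbb F_p$ of order $N_0$. With probability $1-o(1)$, all users of $X\cup Y$ have partners outside $X\cup Y$. The joint law of these partners is within $o(1)$ in total variation of independent uniform draws from their classes.

Apply the fact first to the rows $(w_{uv})_{v\in Y}$ with $u\in X$. With probability close to one, the matrix $(w_{uv}-w_{u'v})$ has $N_1$ independent columns. Apply the fact again to these columns, given the partners $u'$. With probability close to one, $A$ then has a submatrix of rank at least $N_2$ over $\mathbb F_p$ whose row and column index sets are disjoint. Independent rows of this submatrix belong to different twin classes.
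\end{proof}

We now prove the theorem. The event $d^\top x=l$ depends only on the mixed signs, so conditioning on it does not change the law of the pairing. Condition further on the pairing and on the mixed signs. By \eqref{eq:T}, $T(x)$ is then a polynomial of the form \eqref{eq:f} in the variables $y_a=(1+z_a)/2$ of the tied pairs. Its matrix is $A$, and
\[
\ell_a=\frac14\sum_{b\text{ mixed}}w_{0,ab}z_b .
\]
The conditional mean of $x^\top Wx$ is $\tr(W_0)+U$, where $U=\sum_{a\ne b\text{ mixed}}w_{0,ab}z_az_b$.

By \eqref{eq:det}, the mixed rows of $W_0$ have total squared norm at most $4D^*$. Without the conditioning on $l$, the quadratic polynomials $U$ and $|\ell|^2$ in the mixed signs thus have $L^2$ norms $O(\sqrt{D^*})$ and $O(D^*)$. By hypercontractivity, the same holds for every fixed $L^k$ norm. So $|U|+|\ell|\le m^{1/2-\epsilon/4}$ except with probability $O(m^{-K-1})$. Given $d^\top x=l$, the exceptional probability is $O(1/m)$.

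Next, $-\tr(W_0)/2$ counts the pairs that are edges. The number of classes, and hence of mixed pairs, is at most $1+\sqrt{2D^*}=o(\sqrt m)$. Let $N_\nu$ count the tied pairs in $V_\nu$ that are edges. Then $\E N_\nu=\alpha_\nu m_\nu/n_\nu=m_\nu/n_\nu+O(1)$ and $\E N_\nu\le d_\nu$. The probability that two distinct edges are both tied pairs is at most $1+O(1/n_\nu)$ times the product of their probabilities. Hence $\mathrm{Var}(N_\nu)=O(d_\nu)$. The classes are independent and $\tr(\bar W)=-2\sum_\nu m_\nu/n_\nu$, so $\tr(W_0)=\tr(\bar W)+o(\sqrt m)$ in probability.

On the event in Lemma \ref{lem:pair}(a), conditions \eqref{eq:cond} and \eqref{eq:det} give (A1) and (A2). On that event, Proposition \ref{prop:weyl} bounds every conditional point probability by $C/\sqrt m$. Its complement has probability $o(1/m)$. It therefore suffices to prove the stated formula for the conditional probability on an event of probability $1-o(1)$.

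By the last two estimates and Lemma \ref{lem:pair}(b), there is such an event on which the following hold uniformly: $|\ell|=o(\sigma)$, $8s\sim2\sigma\sim\tau$, the conditional mean of $x^\top Wx$ is $\tr(\bar W)+o(\tau)$, and the numbers of twin classes modulo $2$ and $3$ tend to infinity. Theorem \ref{thm:llt} holds for arbitrary sequences, so it applies uniformly on this event, with $h=12$ and with the arithmetic factor tending to one. Together with \eqref{eq:T}, it gives the formula. The last assertion is the case $k=l=0$. \qed

\subsection*{Proof of Corollary \ref{cor:reg}}

Here $\bar W=W-p\one\one^\top$, so $\|\bar W\|\le\Delta$, $\tau^2=4m(1-p)$ and $\tr(\bar W)=-\Delta$. Also $D^*=\Delta\le\sqrt{2m}$. It remains to check that $r(W)\to\infty$.

Suppose that $W$ has $N$ twin classes modulo $2$. Each is an independent set or a clique of size at most $\Delta+1$. Adding ones to the diagonal on the cliques makes $W$ constant on blocks, and so of rank at most $N$. Hence
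\[
\|\bar W\|_F\le\sqrt N(\|\bar W\|+1)+\sqrt{N(\Delta+1)},
\]
which forces $N\to\infty$. By \eqref{eq:distinct}, some $W_{XY}$ with $X,Y$ disjoint has a number of distinct columns tending to infinity. A zero-one matrix of rank $r$ has at most $2^r$ distinct columns, so $r(W)\to\infty$. Now apply Theorem \ref{thm:design} with $\pi_0=1$, noting that $\Delta^2/(2\tau^2)=p/(4(1-p))$. Necessity follows from \eqref{eq:T}. \qed

\subsection*{Proof of Proposition \ref{prop:ex}}

With $J$ degree classes, $I-\Pi$ has rank $J$. So $\|M-\Pi M\Pi\|_F\le2\sqrt J\|M\|$ for every $n\times n$ matrix $M$.

(a) We have $J\le\Delta+1$, $\|\bar W\|\le\Delta$, $D^*\le\Delta^2$ and $|\tr(\bar W)|\le D^*$. The inequality above gives $\|\bar W\|_F^2\sim2m$. Take a bipartition cutting at least half of the edges, and keep one degree class on each side. This gives disjoint $X,Y$ joined by at least $m/(2\Delta^2)$ edges. Then
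\begin{equation}\label{eq:rank}
\mathrm{rank}(W_{XY})\ge\|W_{XY}\|_F^2/\|W_{XY}\|^2\ge m/(2\Delta^4)\to\infty .
\end{equation}

(b) We use standard facts on these random graphs. With probability tending to one, $m\asymp n^2$, the matrix $M=W-p\one\one^\top$ has $\|M\|=O(\sqrt n)$, all degrees are $np+O(\sqrt{n\log n})$, and all cliques and independent sets have size $O(\log n)$. Then $J=O(\sqrt{n\log n})$ and $D^*\le nJ$. Since $\bar W=\Pi M\Pi$ and $\|M\|_F\asymp n$, the first three conditions follow. The largest degree class has at least $n/J$ users. The twin classes of the graph it induces are cliques or independent sets, so their number tends to infinity. As in the previous proof, \eqref{eq:distinct} gives $r(W)\to\infty$. \qed

\subsection*{Proof of Corollary \ref{cor:sparse}}

Only sufficiency needs proof. Among the solutions of $\one^\top x=d^\top x=0$, choose one that minimizes $\sum_\nu|s_\nu|$, where $s_\nu=\sum_{i\in V_\nu}x_i$. We claim that $\sum_\nu|s_\nu|=O(\Delta^2)$.

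List each class with $s_\nu>0$ exactly $\lfloor|s_\nu|/2\rfloor$ times, and make a second list in the same way for $s_\nu<0$. The lengths differ by $O(\Delta)$. Truncate to a common length $J$, and let $\delta_j$ be the degree of the $j$th entry of the first list minus that of the second. Then $|\delta_j|\le\Delta$, and $\sum_\nu d_\nu s_\nu=0$ gives $|\sum_j\delta_j|=O(\Delta^2)$.

No nonempty set of the $\delta_j$ sums to zero. Otherwise we could switch one user from the majority arm for each corresponding entry of both lists. This would preserve both equations and lower $\sum_\nu|s_\nu|$. It follows that one of the two signs occurs fewer than $2\Delta$ times among the $\delta_j$. If not, start at zero, and add an unused positive term whenever the running sum is at most zero and an unused negative term otherwise. The sum stays in $(-\Delta,\Delta]$, so it repeats within $2\Delta$ steps, giving a zero sum. Therefore $J\le\sum_j|\delta_j|=O(\Delta^2)$, which proves the claim.

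Use the pairing of Lemma \ref{lem:pair} with $f_\nu=|s_\nu|$, and give the users set aside in $V_\nu$ the sign of $s_\nu$. Every choice of the pair signs then satisfies $\one^\top x=d^\top x=0$. The users set aside meet $O(\Delta^3)=o(\sqrt m)$ edges, and the expected number of pairs that are edges is at most $D^*\le\Delta^2$. So $|\ell|=o(\sqrt m)$, and the mean of $T(x)$ given the pairing is $m/4+o(\sqrt m)$ in probability.

By \eqref{eq:rank}, the classes containing $X$ and $Y$ have size at least $m/(2\Delta^4)$, so they satisfy $f_\nu=o(n_\nu)$. Both parts of Lemma \ref{lem:pair} apply, and $\sigma^2\sim m$ by Proposition \ref{prop:ex}(a). We can thus fix pairings for which Theorem \ref{thm:llt} applies to $T(x)$, with the arithmetic factor tending to one. It gives $\P(T(x)=m/4)\sim4/\sqrt{2\pi m}>0$. By \eqref{eq:T}, every such design is ideal. \qed

\begin{thebibliography}{99}\small
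\bibitem[Basse and Airoldi(2018)]{basse} Basse, G. W. and Airoldi, E. M. (2018). Model-assisted design of experiments in the presence of network-correlated outcomes. \emph{Biometrika} 105.
\bibitem[Berkowitz(2018)]{berkowitz} Berkowitz, R. (2018). A local limit theorem for cliques in $G(n,p)$. Preprint.
\bibitem[Bhattacharya et al.(2017)]{bdm} Bhattacharya, B. B., Diaconis, P. and Mukherjee, S. (2017). Universal limit theorems in graph coloring problems with connections to extremal combinatorics. \emph{Ann. Appl. Probab.} 27.
\bibitem[Birch(1962)]{birch} Birch, B. J. (1962). Forms in many variables. \emph{Proc. Roy. Soc. London Ser. A} 265.
\bibitem[Bourgain and Tzafriri(1987)]{bt} Bourgain, J. and Tzafriri, L. (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57.
\bibitem[Costello et al.(2006)]{ctv} Costello, K. P., Tao, T. and Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135.
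\bibitem[de Jong(1987)]{dejong} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.
\bibitem[Dobrushin and Tirozzi(1977)]{dt} Dobrushin, R. L. and Tirozzi, B. (1977). The central limit theorem and the problem of equivalence of ensembles. \emph{Comm. Math. Phys.} 54.
\bibitem[Gilmer and Kopparty(2016)]{gk} Gilmer, J. and Kopparty, S. (2016). A local central limit theorem for triangles in a random graph. \emph{Random Structures Algorithms} 48.
\bibitem[G\"otze(1979)]{gotze} G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\bibitem[G\"otze and Tikhomirov(1999)]{gt} G\"otze, F. and Tikhomirov, A. N. (1999). Asymptotic distribution of quadratic forms. \emph{Ann. Probab.} 27.
\bibitem[Gui et al.(2015)]{gui} Gui, H., Xu, Y., Bhasin, A. and Han, J. (2015). Network A/B testing: from sampling to estimation. \emph{Proc. WWW}.
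\bibitem[Hal\'asz(1977)]{halasz} Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8.
\bibitem[Jain et al.(2022)]{jpss} Jain, V., Perkins, W., Sah, A. and Sawhney, M. (2022). Approximate counting and sampling via local central limit theorems. \emph{Proc. STOC}.
\bibitem[Kwan et al.(2023)]{ksss} Kwan, M., Sah, A., Sauermann, L. and Sawhney, M. (2023). Anticoncentration in Ramsey graphs and a proof of the Erd\H{o}s--McKay conjecture. \emph{Forum Math. Pi} 11.
\bibitem[Kwan and Sauermann(2023)]{ks} Kwan, M. and Sauermann, L. (2023). Resolution of the quadratic Littlewood--Offord problem. Preprint.
\bibitem[Morgan and Rubin(2012)]{morgan} Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40.
\bibitem[Mossel et al.(2010)]{moo} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171.
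\bibitem[Parker et al.(2017)]{parker} Parker, B. M., Gilmour, S. G. and Schormans, J. (2017). Optimal design of experiments on connected units with application to social networks. \emph{J. R. Stat. Soc. Ser. C} 66.
\bibitem[Pokhilko et al.(2019)]{pokhilko} Pokhilko, V., Zhang, Q., Kang, L. and Mays, D. P. (2019). D-optimal design for network A/B testing. \emph{J. Stat. Theory Pract.} 13.
\bibitem[Sah and Sawhney(2022)]{sahsawhney} Sah, A. and Sawhney, M. (2022). Local limit theorems for subgraph counts. \emph{J. London Math. Soc.} 105.
\bibitem[Spielman and Srivastava(2012)]{ss} Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.} 190.
\bibitem[Yuan et al.(2026)]{yuan} Yuan, Z., Li, X. and Li, S. (2026). Rerandomization under interference. arXiv:2609.33730.
\bibitem[Zhang et al.(2026)]{zwl} Zhang, H., Wei, Y. and Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.
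\bibitem[Zhang(2023)]{zhang} Zhang, Q. (2023). On the asymptotics of graph cut objectives for experimental designs of network A/B testing. arXiv:2309.08797.
\end{thebibliography}

\end{document}
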